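\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\ve}{\varepsilon}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}

\begin{document}

\title{A Short Packing Proof of the Layer-Oriented Converse Bound
for Deletion and Insertion Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove the layer-oriented converse bound of Morozov and Duman in the manner of the Hamming bound: the code size is at most a total volume divided by the average volume of a decoding region.
One chain of inequalities covers every finite channel and any number of independent uses.
It needs no hypothesis testing, no optimal or genie-aided decoder, and no maximization over the product channel.
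Their second derivation is already short, and the saving over it is modest.
Applied to a different set of outputs, the same chain gives a refined bound that uses the same embedding numbers.
For a fixed division of the input into blocks, the refined bound is never weaker than the layer-oriented bound with layers defined by output length.
For the deletion channel and Gallager's insertion channel, it is also never weaker than the erasure channel bound.
\end{abstract}

\section{Introduction}

Deletions and insertions are among the main impairments of DNA data storage, where a strand often has only a few hundred symbols.
Bounds on the capacity of the deletion channel keep improving \cite{pinto,papail}, but capacity alone does not limit the size of a code of such a length.
The relevant quantity is $\bfM(W,\ve)$, the largest size of a code whose average error probability over a channel $W$ is at most $\ve$.
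Upper bounds on it are known as \emph{converse bounds} (CVBs).

General tools for this purpose are the meta-converse \cite{ppv} and its symbol-wise relaxation \cite[Prop.~6]{tt}.
Both are hard to evaluate under synchronization errors.
One remedy is to reveal the positions of the deletions and apply the bound for the binary erasure channel (BEC) \cite[Th.~38]{ppv}.
Another, used for capacity in \cite{fd}, is to cut the input into blocks and reveal only where each received block ends.

Morozov and Duman \cite{md} take the second route.
Their main result is the \emph{layer-oriented converse bound} (LO-CVB), which they establish for a general finite channel and evaluate for the deletion channel and two insertion channels.
They give two proofs.
The first substitutes a suitable output distribution into the symbol-wise bound.
The second \cite[Sec.~IV-B]{md}, the simplest earlier proof known to us, analyzes a maximum a posteriori (MAP) decoder that a genie corrects outside a chosen set of outputs.
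A separate product formula then extends either proof to several blocks.

The special case in which the chosen set is the whole output alphabet also follows from work on information leakage.
The sum of the column maxima of a channel matrix bounds the factor by which the output can raise the probability of guessing the input \cite{bcp}, \cite[Th.~1]{iwk}, and this sum is multiplicative over independent channels \cite[Cor.~1]{iwk}.

Here we observe that the LO-CVB is a sphere-packing bound, and prove it for all numbers of blocks at once.
The method is classical.
Comparing disjoint decoding regions with the space that contains them goes back to Hamming \cite{hamming} and, for positive error probability, to Wolfowitz \cite{wolfowitz}.
Unequal weights on the outputs are used for zero-error deletion codes in \cite{kk,fvy}.
Our weight is, up to normalization, the max-oriented distribution of \cite{md}.
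What we add is the arrangement of the proof and the refinement that it suggests.
The embedding numbers still have to be computed as in \cite{md}, and we do not treat the achievability algorithm given there.

Section~\ref{s:back} fixes the notation.
Section~\ref{s:lo} contains the whole proof of the LO-CVB and compares it with the earlier ones.
The refinement is derived in Section~\ref{s:ref} and evaluated in Section~\ref{s:num}.

\section{Background}
\label{s:back}

\subsection{Notation}

A channel $W:\mX\rightsquigarrow\mY$ has finite alphabets and transition probabilities $W(y|x)$.
We write $W(\mA|x)=\sum_{y\in\mA}W(y|x)$, and $W^n$ for $n$ independent uses of $W$.
For a code $\mC\subseteq\mX$ and a decoder $f:\mY\to\mC$, let $\ve_c$ be the probability that $f(Y)\neq c$ when $c$ is sent.
For $0\le\ve<1$, the number $\bfM(W,\ve)$ is the largest size $M$ of a code that has a decoder with
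\begin{align}
\sum_{c\in\mC}\ve_c\le M\ve .
\label{eq:err}
\end{align}

Following \cite{md}, we call $\mL\subseteq\mY$ a \emph{layer} if $W(\mL|x)$ does not depend on $x$, and we put
\begin{align}
p(\mL)=W(\mL|x),\qquad
\tau(\mL)=\sum_{y\in\mL}\max_{x\in\mX}W(y|x).
\end{align}
A union of disjoint layers is a layer, and both quantities add up over such a union.

\subsection{Channel Models}
\label{s:models}

The three binary channels of \cite{md} can be described together.
Each input bit is \emph{hit} with probability $\theta$, independently of the others.
A bit that is not hit passes unchanged.
A hit bit $a$ is replaced by a word containing $k$ fresh, independent, uniform bits $b,b'$:
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Channel & $a$ becomes & $k$ & $w_j$\\ \hline
Deletion & empty word & $0$ & $m-j$\\
Insertion & $ab$ & $1$ & $m+j$\\
Gallager's insertion & $bb'$ & $2$ & $m+j$\\ \hline
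\end{tabular}
\end{center}
Here $w_j$ is the output length when $j$ out of $m$ input bits are hit.
We write $W_m$ for any one of these channels with $m$ input bits, and $\mL_j=\{0,1\}^{w_j}$ for $0\le j\le m$.

The \emph{embedding number} $e(x,y)$ counts the choices of hit positions and fresh bits that turn $x$ into $y$.
Put
\begin{align}
E_j=\sum_{y\in\mL_j}\max_{x\in\{0,1\}^m} e(x,y).
\end{align}
These are the numbers $E_{\rm d}(m,w_j)$, $E_{\rm i}(m,w_j)$ and $E_{\rm g}(m,w_j)$ tabulated in \cite{md}.

\section{The Layer-Oriented Converse Bound}
\label{s:lo}

\subsection{The Packing Proof for a General Channel}

\begin{proposition}[LO-CVB \cite{md}]
\label{p:lo}
Let $\mL$ be a layer of a finite channel $W$, with $p=p(\mL)$ and $\tau=\tau(\mL)$.
For every $n\ge1$ and $0\le\ve<p^n$,
\begin{align}
\bfM(W^n,\ve)\le\frac{\tau^n}{p^n-\ve}.
\end{align}
\end{proposition}

\begin{proof}
Give each output $(y_1,\dots,y_n)$ the volume $\prod_i\max_x W(y_i|x)$, which is at least its probability under any input.
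Let $v(\cdot)$ denote the total volume of a set, so that $v(\mL^n)=\tau^n$.
Take a code and a decoder satisfying \eqref{eq:err}, and let $\mR_c$ be the part of $\mL^n$ decoded to $c$.
When $c$ is sent, the output falls in $\mL^n$ with probability $p^n$, and in $\mL^n\setminus\mR_c$ with probability at most $\ve_c$.
The sets $\mR_c$ partition $\mL^n$, so
\begin{align}
\tau^n=\sum_{c\in\mC}v(\mR_c)\ge\sum_{c\in\mC}(p^n-\ve_c)\ge M(p^n-\ve).
\label{eq:chain}
\end{align}
\end{proof}

This is inequality (28) of \cite{md}.
The case $n=1$ is Proposition~3 of that paper, and the case $\mL=\mY$ is its max-oriented bound $\tau(\mY)^n/(1-\ve)$.

\subsection{The Bound for the Deletion and Insertion Channels}

For $0\le j\le m$, with the convention $0^0=1$, put\footnote{In \cite{md}, equations (4) and (5) print the denominators $2^w$ and $4^w$, where normalization requires $2^{w-m}$ and $4^{w-m}$. Equations (37) and (41) omit the resulting factor $2^{-kj}$. The omission only enlarges $\tau_j$, so Proposition~\ref{p:sync} also implies the bounds obtained from (37) and (41) as printed.}
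\begin{align}
p_j&=\binom{m}{j}\theta^j(1-\theta)^{m-j},
\label{eq:pj}\\
\tau_j&=E_j\,2^{-kj}\,\theta^j(1-\theta)^{m-j}.
\label{eq:tj}
\end{align}

\begin{proposition}[\cite{md}]
\label{p:sync}
For each channel of Section~\ref{s:models}, all $m,n\ge1$, $0\le\theta\le1$ and $0\le\ve<1$,
\begin{align}
\bfM(W_{mn},\ve)\le\bfM(W_m^n,\ve)\le
\min_{\Lambda}
\frac{\big(\sum_{j\in\Lambda}\tau_j\big)^n}
{\big(\sum_{j\in\Lambda}p_j\big)^n-\ve},
\label{eq:sync}
\end{align}
where $\Lambda$ ranges over the subsets of $\{0,\dots,m\}$ that make the denominator positive.
\end{proposition}

\begin{proof}
Concatenating the $n$ outputs of $W_m^n$ yields the channel $W_{mn}$.
A decoder for $W_{mn}$ therefore serves for $W_m^n$ with the same error probabilities, which gives the first inequality.

The output of $W_m$ lies in $\mL_j$ exactly when $j$ bits are hit, so $\mL_j$ is a layer with $p(\mL_j)=p_j$.
Each choice of $j$ hit positions and $kj$ fresh bits has probability $2^{-kj}\theta^j(1-\theta)^{m-j}$, so $\tau(\mL_j)=\tau_j$.
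Apply Proposition~\ref{p:lo} to $\bigcup_{j\in\Lambda}\mL_j$.
\end{proof}

\subsection{A Discussion of the Simplification}

The first proof in \cite{md} rests on the symbol-wise bound, and hence on hypothesis testing and quantiles of a likelihood ratio.
None of this is needed above.

The second proof in \cite{md} passes to the optimal decoder, makes it error-free outside $\mL$, and evaluates its success probability by the MAP formula.
To treat $n$ blocks, it then maximizes the transition probabilities of $W^n$.
In \eqref{eq:chain} the given decoder is never replaced, and its only relevant property is that it partitions the outputs.
The volume is a product by definition, so only the distributive law remains of the product formula.
The shape of the bound is also explained: $\tau^n$ is the available volume, and $p^n-\ve$ is a lower bound on the average volume that a codeword occupies.

This is a modest saving on an argument that was already short.
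Both derivations come down to $W(y|c)\le\max_xW(y|x)$.
For $n=1$, ours amounts to summing over codewords instead of outputs and dropping the appeal to optimality.
The reduction to blocks in Proposition~\ref{p:sync} is the one used in \cite{fd,md}.

\section{A Refined Converse Bound}
\label{s:ref}

\subsection{The Refined Bound for a General Channel}

The set $\mL^n$ requires every block to fall in $\mL$.
Unless $p=1$, its probability vanishes as $n$ grows, so the LO-CVB eventually reduces to the max-oriented bound, as noted in \cite{md}.
The packing argument, however, does not need a product set.

Let $\mY$ be partitioned into layers $\mL_j$ of positive probability, and put $r_j=\tau(\mL_j)/p(\mL_j)$.
Let $J_1,\dots,J_n$ be independent with $\Pr[J_i=j]=p(\mL_j)$, and define
\begin{align}
R=r_{J_1}r_{J_2}\cdots r_{J_n}.
\end{align}
We write $a^+=\max\{a,0\}$.
The next bound averages over the layers as the BEC bound \cite[Th.~38]{ppv} averages over the number of erasures.

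\begin{proposition}
\label{p:ref}
For such a partition, every code of size $M$ with average error probability at most $\ve$ over $W^n$ satisfies
\begin{align}
\ve\ge\mathbb{E}\big[(1-R/M)^+\big].
\label{eq:ref}
\end{align}
\end{proposition}

\begin{proof}
Call $\mL_{j_1}\times\dots\times\mL_{j_n}$ a \emph{box}.
Its probability is $\prod_ip(\mL_{j_i})$ under every input, and its volume is this probability times $\prod_ir_{j_i}$.
Let $\mA$ be a union of boxes, with probability $P(\mA)$.
The chain \eqref{eq:chain}, with $\mA$ in place of $\mL^n$, gives $v(\mA)\ge M(P(\mA)-\ve)$.
Equivalently,
\begin{align}
\ve\ge P(\mA)-\frac{v(\mA)}{M}
=\mathbb{E}\big[(1-R/M)\,\mathbf{1}_{\mA}\big],
\label{eq:A}
\end{align}
where $\mathbf{1}_{\mA}$ indicates that the box with indices $J_1,\dots,J_n$ lies in $\mA$.
Take the boxes with $\prod_ir_{j_i}<M$.
\end{proof}

This choice maximizes the right-hand side of \eqref{eq:A} over all unions of boxes.
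The LO-CVB for $\bigcup_{j\in\Lambda}\mL_j$ is the choice $\mA=(\bigcup_{j\in\Lambda}\mL_j)^n$.
Hence \eqref{eq:ref} is at least as strong as the LO-CVB for every $\Lambda$.
For $n=1$ it coincides with the best of them.

A weaker form is convenient for hand calculation.
Let $\mu$ and $\sigma^2$ be the mean and the variance of $\log_2r_{J_1}$.

\begin{proposition}
\label{p:closed}
For the same partition and $0\le\ve<q<1$,
\begin{align}
\log_2\bfM(W^n,\ve)\le n\mu+\sigma\sqrt{\frac{nq}{1-q}}+\log_2\frac{q}{q-\ve}.
\label{eq:closed}
\end{align}
\end{proposition}

\begin{proof}
Put $t=n\mu+\sigma\sqrt{nq/(1-q)}$.
Cantelli's inequality states that a random variable $S$ with variance $s^2$ satisfies $\Pr[S\ge\mathbb{E}S+a]\le s^2/(s^2+a^2)$ for $a>0$.
For $\sigma>0$, applying it to $S=\log_2R$ gives $\Pr[R\le2^t]\ge q$.
The same holds for $\sigma=0$, since then $R=2^t$.
Now \eqref{eq:ref} yields $\ve\ge q(1-2^t/M)$, that is, $M\le2^tq/(q-\ve)$.
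\end{proof}

\subsection{The BEC Bound as a Consequence}

For the channels of Section~\ref{s:models} with $0<\theta<1$, equations \eqref{eq:pj} and \eqref{eq:tj} give
\begin{align}
r_j=\frac{E_j}{2^{kj}\binom{m}{j}}.
\label{eq:rj}
\end{align}
A decoder for $W_{mn}$ serves for $W_m^n$, so \eqref{eq:ref} and \eqref{eq:closed} apply to codes of length $N=mn$ without side information.

\begin{proposition}
\label{p:bec}
For the deletion channel and Gallager's insertion channel with $0<\theta<1$, all $m,n,M\ge1$, and $N=mn$, the right-hand side of \eqref{eq:ref} is at least
\begin{align}
\sum_{l=0}^{N}\binom{N}{l}\theta^l(1-\theta)^{N-l}
\Big(1-\frac{2^{N-l}}{M}\Big)^{+}.
\label{eq:bec}
\end{align}
\end{proposition}

\begin{proof}
The output and the hit positions determine the fresh bits, so $e(x,y)\le\binom{m}{j}$ for $y\in\mL_j$.
By \eqref{eq:rj}, $r_j\le2^{w_j-kj}$, which equals $2^{m-j}$ for both channels.
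Thus $R\le2^{N-(J_1+\dots+J_n)}$, and $J_1+\dots+J_n$ is binomial with parameters $N$ and $\theta$.
\end{proof}

Expression \eqref{eq:bec} is the BEC bound on the error probability \cite[Th.~38]{ppv}.
In the numerical results of \cite{md}, it is sometimes tighter than the LO-CVB and sometimes looser.
For these two channels, \eqref{eq:ref} implies both.

\section{Numerical Examples}
\label{s:num}

We use the deletion channel with $\theta=\ve=0.2$, which is the setting of \cite[Table~III]{md}.
The embedding numbers are taken from that paper and have not been recomputed.

For $m=5$ we have $(E_0,\dots,E_5)=(32,54,52,32,10,1)$, so
\begin{align*}
(r_0,\dots,r_5)=(32,\ 10.8,\ 5.2,\ 3.2,\ 2,\ 1)
\end{align*}
and $\mu\approx3.624$.
As $n\to\infty$, the bound \eqref{eq:closed} on the rate tends to $\mu/5\approx0.725$.
The LO-CVB tends to $0.803$ for $m=5$, and to $0.734$ even for $m=23$.

For $m=23$, the values in \cite[Table~I]{md} give $\mu\le13.74$ and $\sigma\le2.71$.
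With $q=1/2$, inequality \eqref{eq:closed} implies
\begin{align}
\log_2\bfM(W_{23n},0.2)\le13.74\,n+2.71\sqrt{n}+0.74.
\label{eq:num}
\end{align}
Table~\ref{t:num} lists the resulting rates.
Their limit stays above the capacity upper bound $0.491$ of \cite{rd}, as quoted in \cite{md}, so the improvement concerns finite lengths only.

\begin{table}[t]
\centering
\caption{Upper bounds on the code rate for the deletion channel with $\theta=\ve=0.2$, $m=23$ and $N=23n$. The BEC and LO-CVB values are from \cite[Table~III]{md}. The last column is rounded up.}
\label{t:num}
\begin{tabular}{|r|c|c|c|}
\hline
$n$ & BEC & LO-CVB & Bound \eqref{eq:num}\\ \hline
$16$ & $0.786$ & $0.662$ & $0.629$\\
$64$ & $0.792$ & $0.702$ & $0.613$\\
$256$ & $0.796$ & $0.702$ & $0.605$\\
$1024$ & $0.798$ & $0.734$ & $0.602$\\
$\infty$ & $0.800$ & $0.734$ & $0.598$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}

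Once each output is weighted by its largest likelihood, the LO-CVB of Morozov and Duman follows, for any finite channel and any number of uses, from adding up the volumes of the decoding regions.
Packing the best union of boxes instead of a product set gives a bound that is at least as strong and requires no further embedding numbers.
For the deletion channel and Gallager's insertion channel, that bound also implies the BEC bound.
The problem raised in \cite{md}, of bounding the embedding numbers tightly for long blocks, is not addressed by this argument.

\begin{thebibliography}{13}

\bibitem{pinto}
M.~Pinto and J.~Ribeiro, ``Improved capacity upper bounds for the deletion channel using a parallelized Blahut-Arimoto algorithm,'' arXiv:2604.05867, 2026.

\bibitem{papail}
D.~Papailiopoulos, ``Binary deletion channel capacity to within one hundredth of a bit,'' arXiv:2609.19412, 2026.

\bibitem{ppv}
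Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, pp.~2307--2359, 2010.

\bibitem{tt}
M.~Tomamichel and V.~Y.~F. Tan, ``A tight upper bound for the third-order asymptotics for most discrete memoryless channels,'' arXiv:1212.3689, 2012.

\bibitem{fd}
D.~Fertonani and T.~M. Duman, ``Novel bounds on the capacity of the binary deletion channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~6, 2010.

\bibitem{md}
R.~Morozov and T.~M. Duman, ``Simple finite-length achievability and converse bounds for deletion and insertion channels,'' arXiv:2504.20961, 2025.

\bibitem{bcp}
C.~Braun, K.~Chatzikokolakis, and C.~Palamidessi, ``Quantitative notions of leakage for one-try attacks,'' \emph{Electron. Notes Theor. Comput. Sci.}, vol.~249, 2009.

\bibitem{iwk}
I.~Issa, A.~B. Wagner, and S.~Kamath, ``An operational approach to information leakage,'' arXiv:1807.07878, 2018.

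\bibitem{hamming}
R.~W. Hamming, ``Error detecting and error correcting codes,'' \emph{Bell Syst. Tech. J.}, vol.~29, no.~2, 1950.

\bibitem{wolfowitz}
J.~Wolfowitz, ``The coding of messages subject to chance errors,'' \emph{Illinois J. Math.}, vol.~1, no.~4, 1957.

\bibitem{kk}
A.~A. Kulkarni and N.~Kiyavash, ``Nonasymptotic upper bounds for deletion correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~8, 2013.

\bibitem{fvy}
A.~Fazeli, A.~Vardy, and E.~Yaakobi, ``Generalized sphere packing bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~5, 2015.

\bibitem{rd}
M.~Rahmati and T.~M. Duman, ``Upper bounds on the capacity of deletion channels using channel fragmentation,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~1, 2015.

\end{thebibliography}

\end{document}
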